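\documentclass[preprint,3p,11pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\leqdef}{\vcentcolon=}

\begin{document}

\begin{frontmatter}

\title{The plug-in method has the optimal rate exponent for bounded convex functions of an unrestricted distribution, with application to confidence intervals}
\author{Claude}
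\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how short a confidence interval for $f(P)$ can be when it must be valid for every distribution $P$ on the sample space. The function $f$ is bounded and convex, meaning a supremum of countably many expectations; this includes every continuous convex function of finitely many probability weights. We prove that the minimax length and the worst-case error of the plug-in estimator always have the same rate exponent. If intervals of length $O(n^{-a})$ exist, then the plug-in error is $O\{(\log n/n)^a\}$ for $0<a<1/2$, and $O(n^{-1/2}\log^3 n)$ for $a=1/2$. If the plug-in error has exact order $n^{-a}$, with $0<a<1/2$, at a single distribution, then the minimax length is at least of order $(n\log n)^{-a}$, and this bound is attained for some $f$. The underlying inequalities are non-asymptotic, and their constants depend neither on $f$ nor on the number of categories. We also show that, for every countable uniformly bounded class of test functions, estimating the integral probability metric to a worst-case known distribution is as hard, up to a factor of order $\log^3 n$, as estimating the distribution in that metric.
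\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Suppose that an i.i.d.\ sample is drawn from an unknown distribution $P$, and that only one number $f(P)$ is of interest. The simplest course is to evaluate $f$ at the empirical distribution and add a margin of error. How much can be gained by doing anything else? \citet{BO23} study the case where $P$ has finitely many known values and $f$ is a strictly convex function of its probability weights, such as the negative entropy. They enclose the weights in a confidence set derived from Pearson's statistic and report the extreme values of $f$ on that set. This treats all such functions at once, but it does not say how short a valid interval can be. The question reaches well beyond entropy. Optimal transport costs and integral probability metrics are convex in $P$. Up to sign, so are the best risk in a hypothesis class and the optimal value of a stochastic program.

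We address this question for all bounded convex functions, in the sense of \eqref{eq:convex} below. Let $B_n$ be the worst-case mean absolute error of the plug-in estimator, and let $L_n$ be the minimax expected length of a confidence interval of level $1-\alpha\geq 3/4$. Markov's inequality gives $L_n\leq 2B_n/\alpha$. Our results go in the opposite direction. Theorem~\ref{thm:general} shows that, with a universal constant $C$,
\begin{equation}\label{eq:intro}
\sqrt{n}\,B_n\leq C\log^3(en)\max_{1\leq m\leq n}\sqrt{m}\,L_m,
\end{equation}
and it has a sharper form for rates slower than $n^{-1/2}$. Hence no estimator, however it corrects for bias, has a better worst-case rate exponent than the plug-in estimator. Theorem~\ref{thm:pointwise} concerns a single sample size. If, at one distribution, the plug-in error decays no faster than a fixed power $j^{-a}$, $a<1/2$, over the sample sizes $j\leq n$, then every method needs at least of order $n/\log n$ observations to improve on that error by a large constant factor. For integral probability metrics, Theorem~\ref{thm:ipm} gives a comparison at every $n$ with no condition on the decay.

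Two restrictions should be kept in mind. First, the intervals must be valid for all distributions, so nothing is claimed under smoothness or parametric assumptions. Second, the maximum in \eqref{eq:intro} cannot be replaced by its last term. Where the plug-in error already decays like $n^{-1/2}$, another method can be polynomially better at a given sample size, see Proposition~\ref{prop:sharp}.

To our knowledge, comparisons of this kind were previously available only for functions with more structure. For linear $f$, the minimax risk is determined by two-point testing problems \citep{DL91,JN09}; see \citet{MRSWW26} and \citet{A26} for recent exact intervals. The gain from $n$ to $n\log n$ was found for entropy, power sums and the $\ell^1$ distance by \citet{VV11a}, \citet{JVHW15}, \citet{WY16} and \citet{JHW18}. Lower bounds within logarithmic factors of the rate of a plug-in estimator were proved for Wasserstein distances by \citet{NWR22}, for smooth transport costs by \citet{MNW24}, and for Besov metrics by \citet{L19}. \citet{BFH21} gave general lower bounds for testing classes of Boolean functions. The general theories of \citet{V11}, \citet{VV11b} and \citet{PW19} cover nonlinear functions of the weights that are symmetric or additive. We assume no symmetry, additivity or metric structure.

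Our hard instances are built by Poissonization and moment matching. This technique is due to earlier authors, among them \citet{LNS99}, \citet{RRSS09}, \citet{VV11a} and \citet{WY16}, and \citet{NWR22} planted such instances at random locations. The new point is that convexity alone separates the values of $f$. Let $\hat P_n$ denote an empirical measure of $n$ points. The random distributions $\hat P_n$ and $\frac12P+\frac12\hat P_{n/4}$ produce ties at the same rate. After a small perturbation, they cannot be distinguished from a small multiple of $n/\log n$ observations. By convexity, the excess of $f$ over $f(P)$ at the second distribution is at most half the excess at $\hat P_{n/4}$. If the excess decays like $n^{-a}$, this is $4^a/2$ times the excess at $\hat P_n$, and $4^a/2<1$ exactly when $a<1/2$.

The paper is organized as follows. Section~\ref{sec:results} contains the definitions and the general inequalities. Section~\ref{sec:application} applies the method to intervals obtained from confidence sets and gives examples. The proofs are in Appendix~\ref{sec:proofs}, and the moment matching construction is in Appendix~\ref{sec:moments}.

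\section{Definitions and theoretical results}\label{sec:results}

Let $\X$ be a standard Borel space and let $\mathcal P$ be the set of all distributions on $\X$. We call a bounded function $f:\mathcal P\to\mathbb R$ \emph{convex} if
\begin{equation}\label{eq:convex}
f(P)=\sup_{g\in\G}\int g\,\rd P,\quad P\in\mathcal P,
\end{equation}
for some countable set $\G$ of bounded measurable functions. When $\X=\{v_1,\dots,v_{d+1}\}$, the set $\mathcal P$ is the $d$-dimensional simplex, and every continuous convex function on it has the form \eqref{eq:convex}.

Let $\hat P_n$ be the empirical measure of $n$ i.i.d.\ observations from $P$. The plug-in error at $P$ and its worst case are
\[
e_P(n)\leqdef\EE_P|f(\hat P_n)-f(P)|,\qquad B_n(f)\leqdef\sup_{P\in\mathcal P}e_P(n).
\]
Fix $\alpha\in(0,1/4]$. A possibly randomized interval $I$, computed from $n$ observations, is \emph{valid} if $\PP_P\{f(P)\in I\}\geq1-\alpha$ for all $P\in\mathcal P$. Our goal is to compare $B_n(f)$ with
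\[
L_n(f)\leqdef\inf_{I\text{ valid}}\ \sup_{P\in\mathcal P}\EE_P\{\mathrm{length}(I)\}.
\]

\begin{remark}\label{rem:risk}
Let $R_n(f)\leqdef\inf_T\sup_P\EE_P|T-f(P)|$ be the minimax risk of estimation. By Markov's inequality,
\begin{equation}\label{eq:easy}
\tfrac{\alpha}{2}\,L_n(f)\leq R_n(f)\leq B_n(f).
\end{equation}
Every lower bound on $L_n(f)$ below is therefore also a lower bound for estimation.
\end{remark}

\begin{remark}
The letters $c$ and $C$ denote positive universal constants that may change from line to line. They do not depend on $f$, $\X$, $P$ or $\alpha$. Any dependence on a parameter is indicated. We write $\TV(P,Q)\leqdef\sup_A|P(A)-Q(A)|$. For a finite measure $\mu$, we write $|\mu|\leqdef\mu(\X)$ and, if $|\mu|>0$, $\overline\mu\leqdef\mu/|\mu|$.
\end{remark}

The first step is to construct, from any $P$, two random measures that are hard to distinguish. Let $\Pi_\lambda$ denote a Poisson process on $\X$ with intensity $\lambda P$. For $\rho>0$ and $\ell\in\N$, call two finitely supported distributions $\pi^+=(\pi_x^+)$ and $\pi^-=(\pi^-_x)$ on $[0,\rho\ell^2]$ a \emph{$(\rho,\ell)$-matched pair} if their moments of orders $1,\dots,\ell$ agree. Given such a pair and $\nu>0$, define
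\begin{equation}\label{eq:M}
M^\pm\leqdef\pi_0^\pm P+\sum_{x>0}\frac{x}{\nu}\,\Pi_{\nu\pi_x^\pm/x},
\end{equation}
where the sum runs over the support of $\pi^\pm$ and its terms are independent. Thus $\pi^\pm_x$ is the expected mass carried by points of weight $x/\nu$.

\begin{proposition}[Total variation]\label{prop:tv}
Let $\pi^\pm$ be a $(\rho,\ell)$-matched pair, let $t>0$, and let $\nu\geq16\rho\ell t$. Given $M^\pm$, let $Y^\pm$ be a list of independent draws from $\overline{M^\pm}$ whose length is $\mathrm{Poisson}(t|M^\pm|)$. Then the total variation distance between the laws of $Y^+$ and $Y^-$ is at most $t\,2^{-\ell}$.
\end{proposition}

The second step shows that a short confidence interval forces $f$ to take nearly the same value at the two measures. Convexity is not needed here.

\begin{proposition}[Coupling]\label{prop:coupling}
Let $f$ be bounded and measurable, and let $m\in\N$, $\delta\in(0,1/2]$ and $L>L_m(f)$. There is an integer $\ell=\ell(m,\delta)$ with the following property. If $\pi^\pm$ is a $(\rho,\ell)$-matched pair and
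\begin{equation}\label{eq:nu}
\nu\geq C\rho\,m\log(2m)\log^2(1/\delta),
\end{equation}
then the Poisson processes defining $M^+$ can be coupled with those defining $M^-$ so that
\[
\PP\Big\{|M^+|\geq\tfrac12,\ |M^-|\geq\tfrac12,\ \big|f(\overline{M^+})-f(\overline{M^-})\big|>12L\Big\}\leq5\delta .
\]
\end{proposition}

The final step uses convexity to show that the two values do differ. It yields our two main results.

\begin{theorem}[Lower bound from one distribution]\label{thm:pointwise}
For every $a\in[0,1/2)$ and $K\geq1$, there exists $\kappa(a,K)>0$ with the following property. Let $f$ be convex, and suppose that $P\in\mathcal P$ and $n\in\N$ satisfy
\begin{equation}\label{eq:slow}
e_P(j)\leq K\,(n/j)^a\,e_P(n),\quad 1\leq j\leq n.
\end{equation}
Then
\[
L_m(f)\geq c\,(1-2a)\,e_P(n)\quad\text{whenever}\quad m\log(2m)\leq\kappa(a,K)\,n.
\]
In particular, if $j^ae_P(j)$ stays between two positive constants for all $j$, then $L_m(f)$ is bounded below by a positive multiple of $\{m\log(2m)\}^{-a}$.
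\end{theorem}

\begin{theorem}[Comparison for all convex functions]\label{thm:general}
For every convex $f$, every $a\in(0,1/2)$ and every $n\in\N$,
\begin{equation}\label{eq:general}
B_n(f)\leq\frac{C}{(1-2a)^{5/2}}\ \max_{m\,:\,m\log(2m)\leq n}\left\{\frac{m\log(2m)}{n}\right\}^aL_m(f).
\end{equation}
Consequently,
\begin{equation}\label{eq:half}
\sqrt n\,B_n(f)\leq C\log^3(en)\max_{1\leq m\leq n}\sqrt m\,L_m(f).
\end{equation}
\end{theorem}

\begin{corollary}[Rates and sample sizes]\label{cor:rates}
Let $f$ be convex and let $a\in(0,1/2)$.
\begin{enumerate}[(i)]
\item If $L_m(f)\leq Am^{-a}$ for all $m$, then $B_n(f)\leq C_aA\{\log(2n)/n\}^a$ for all $n$.
\item If $0\leq f\leq1$, then $B_n(f)\leq C_a[L_m(f)+\{m\log(2m)/n\}^a]$ for all $m$ and $n$.
\item If $f$ is not constant, then
\[
\liminf_{n\to\infty}\frac{\log\{1/L_n(f)\}}{\log n}=\liminf_{n\to\infty}\frac{\log\{1/B_n(f)\}}{\log n}\in[0,1/2].
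\]
\end{enumerate}
Theorem~\ref{thm:general} and these three statements also hold for a bounded measurable function $f(P,Q)$ that is convex in each argument, with $B_n$ and $L_n$ defined from two independent samples of size $n$.
\end{corollary}

In part (ii), convexity can be exchanged for a Lipschitz condition. The next result applies, for example, to the total variation distance from $P$ to an arbitrary set of distributions.

\begin{theorem}[Lipschitz functions]\label{thm:lipschitz}
Let $\X$ be finite, and let $f$, convex or not, satisfy $|f(P)-f(Q)|\leq\TV(P,Q)$ for all $P,Q$. Then, for all $m,n\in\N$,
\[
B_n(f)\leq12\,L_m(f)+C\sqrt{m\log(2m)/n}.
\]
\end{theorem}

The last result of this section shows that the range of $m$ in Theorem~\ref{thm:pointwise} has the right order, that the value $a=1/2$ cannot be allowed there, and that quasi-convexity does not suffice in Theorem~\ref{thm:general}.

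\begin{proposition}[Sharpness]\label{prop:sharp}
Write $p_i\leqdef P(\{i\})$.
\begin{enumerate}[(i)]
\item Let $\X=\N$, $a\in(0,1/2)$ and $f(P)=\sum_ip_i^{1+a}$. For every $n$, some $P$ satisfies \eqref{eq:slow} with $K=2$ and $e_P(n)\geq n^{-a}/2$. Moreover, $L_m(f)\leq C_{a,\alpha}\{m\log(2m)\}^{-a}$ for all $m$.
\item There is a universal $K$ such that, for all large $n$, some convex $f$ and some $P$ on a finite set satisfy \eqref{eq:slow} with $a=1/2$ and $e_P(n)\geq cn^{-1/6}$, whereas $L_m(f)\leq C_\alpha n^{-1/4}$ for $m\geq n^{11/12}$.
\item For $\X=\N$, the quasi-convex function $f(P)=(\sum_ip_i^2)^{1/4}$ satisfies $L_n(f)\leq C_\alpha n^{-1/2}$ and $B_n(f)\geq n^{-1/4}$ for all $n$.
\end{enumerate}
\end{proposition}

\section{Application to confidence intervals}\label{sec:application}

\subsection{Description of the problem}

There are two general ways to build a valid interval. The first is the plug-in interval $f(\hat P_n)\pm B_n(f)/\alpha$. By Section~\ref{sec:results}, its length has the optimal exponent for every convex $f$. We make no claim about the cost of computing $B_n(f)$; any upper bound on it also gives a valid interval.

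The second way, used by \citet{BO23}, is to optimize $f$ over a confidence set for $P$. We consider confidence sets that are balls. Let $\G$ be a countable, uniformly bounded class of measurable functions, and define
\[
\|\mu\|_\G\leqdef\sup_{g\in\G}\Big|\int g\,\rd\mu\Big|,\qquad\Delta_n\leqdef\sup_{P\in\mathcal P}\EE_P\|\hat P_n-P\|_\G .
\]
The ball $\mathcal C_n\leqdef\{Q\in\mathcal P:\|Q-\hat P_n\|_\G\leq\Delta_n/\alpha\}$ contains $P$ with probability at least $1-\alpha$. If $f$ is $1$-Lipschitz for $\|\cdot\|_\G$, then
\begin{equation}\label{eq:projection}
\Big[\inf_{Q\in\mathcal C_n}f(Q),\ \sup_{Q\in\mathcal C_n}f(Q)\Big]
\end{equation}
is valid and has length at most $2\Delta_n/\alpha$. This interval locates the whole distribution in order to report a single number. One may therefore ask whether intervals tailored to each convex Lipschitz function could all be much shorter.

\subsection{Solution to the problem}

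They could not, whatever the class $\G$ and the sample size.

\begin{theorem}[Near-optimality of confidence balls]\label{thm:ipm}
For every class $\G$ as above and every $n\in\N$, there is a finitely supported $Q\in\mathcal P$ such that the convex $1$-Lipschitz function $f(P)=\|P-Q\|_\G$ satisfies
\[
\frac{c\,\Delta_n}{\log^3(en)}\leq L_n(f)\leq\frac{2\Delta_n}{\alpha}.
\]
\end{theorem}

Thus, over unrestricted distributions, the phenomenon that \citet{L19} found for Besov classes holds for every such $\G$. We end with three illustrations of Section~\ref{sec:results}.

\medskip\noindent\emph{Optimal transport.} For a continuous cost on a product of compact metric spaces, Kantorovich duality shows that the optimal transport cost has the form \eqref{eq:convex} in each marginal. By Corollary~\ref{cor:rates}, the empirical transport cost has the minimax exponent for every such cost function. For a concrete rate, let $P$ be uniform on $[0,1]^r$ with $r\geq3$. The mean Wasserstein distance $\EE\,W_1(\hat P_j,P)$ has exact order $j^{-1/r}$ \citep{D69}. Theorem~\ref{thm:pointwise} then recovers the lower bound $(n\log n)^{-1/r}$ of \citet{NWR22}.

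\medskip\noindent\emph{Optimal values.} For any countable, uniformly bounded family of losses $g_\theta$, the function $-\inf_\theta\int g_\theta\,\rd P$ is convex. The minimal empirical risk therefore estimates the minimal true risk with the minimax exponent. No convexity in $\theta$ and no uniform convergence are required.

\medskip\noindent\emph{Negative entropy.} Let $f(P)=\sum_ip_i\log p_i$ on $k=d+1\geq2$ categories, and let $P$ be uniform. The bound on the support of $\hat P_j$ and Jensen's inequality give $\log(k/j)\leq e_P(j)\leq\log(1+k/j)$. Hence \eqref{eq:slow} holds with $n=\lfloor k/2\rfloor$, $a=1/4$ and a universal $K$. It follows that $L_m(f)\geq c$ when $m\log(2m)\leq ck$, which is the lower bound of \citet{VV11a}. For $n$ much larger than $k$, condition \eqref{eq:slow} fails at this $P$. The sharp rate in that range is given by \citet{JVHW15} and \citet{WY16}.

\appendix
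\renewcommand{\thesection}{\Alph{section}}

\section{Proofs}\label{sec:proofs}

We begin with two standard facts.

\begin{lemma}\label{lem:basic}
Let $f$ be bounded and let $L>L_m(f)$. There is an estimator $T$, based on $m$ observations, such that $\PP_P\{|T-f(P)|>6L\}\leq1/3$ for all $P$. Moreover, $\sup f-\inf f\leq96\sqrt m\,L$.
\end{lemma}

\begin{proof}
Let $T$ be the midpoint of a valid interval whose expected length is at most $L$ for all $P$. The interval misses $f(P)$ or is longer than $12L$ with probability at most $1/4+1/12=1/3$.

It follows that $|f(P)-f(P')|\leq12L$ whenever $\TV(P^{\otimes m},P'^{\otimes m})<1/3$. Given $P$ and $Q$, let $P_\theta\leqdef P\cos^2\theta+Q\sin^2\theta$ for $\theta\in[0,\pi/2]$. By the Cauchy--Schwarz inequality, the Hellinger affinity of $P_\theta$ and $P_{\theta'}$ is at least $\cos(\theta-\theta')$. Hence
\[
\TV(P_\theta^{\otimes m},P_{\theta'}^{\otimes m})\leq\{1-\cos^{2m}(\theta-\theta')\}^{1/2}\leq\sqrt m\,|\theta-\theta'|.
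\]
We can go from $0$ to $\pi/2$ in at most $8\sqrt m$ steps of size at most $1/(4\sqrt m)$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Given $M^\pm$, the list $Y^\pm$ is a Poisson process of intensity $tM^\pm$ arranged in uniformly random order. Put $\tau\leqdef t/\nu$. Each point of weight $x/\nu$ in \eqref{eq:M} contributes an independent $\mathrm{Poisson}(\tau x)$ number of copies of itself. The term $\pi_0^\pm P$ contributes a Poisson process of intensity $t\pi_0^\pm P$. Sort the points by their number $r$ of copies. By the marking theorem, the counting measure of $Y^\pm$ has the law of $\sum_{r\geq1}r\,\Pi_{\theta_r^\pm}$, with independent terms and
\[
\theta_r^\pm=t\sum_{x\geq0}\pi_x^\pm\,e^{-\tau x}\,\frac{(\tau x)^{r-1}}{r!},\qquad 0^0\leqdef1.
\]
The processes $\Pi_\theta$ and $\Pi_{\theta'}$ can be coupled to agree except with probability $|\theta-\theta'|$. The required distance is therefore at most $\sum_r|\theta_r^+-\theta_r^-|$.

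Let $\mu_q\leqdef\sum_x(\pi_x^+-\pi_x^-)x^q$. Then $\mu_q=0$ for $q\leq\ell$, and $|\mu_q|\leq(\rho\ell^2)^q$ for all $q$. Expanding $e^{-\tau x}$ and using $2\tau\rho\ell^2\leq\ell/8$ and $q!\geq(q/e)^q$, we obtain
\[
\sum_{r\geq1}|\theta_r^+-\theta_r^-|\leq t\sum_{r\geq1}\sum_{i\geq0}\frac{\tau^{r-1+i}|\mu_{r-1+i}|}{(r-1)!\,i!}
=t\sum_{q>\ell}\frac{(2\tau)^q|\mu_q|}{q!}\leq t\sum_{q>\ell}(e/8)^q\leq t\,2^{-\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Let $J\leqdef\lceil18\log(1/\delta)\rceil$, $t\leqdef4Jm$ and $\ell\leqdef\lceil\log_2(t/\delta)\rceil$. Since $\ell\leq C\log(2m)\log(1/\delta)$, condition \eqref{eq:nu} with a large enough constant implies $\nu\geq16\rho\ell t$.

Define $T^\pm$ from $Y^\pm$ as follows. If the list has fewer than $Jm$ entries, set $T^\pm=0$. Otherwise, split its first $Jm$ entries into $J$ batches, apply the estimator of Lemma~\ref{lem:basic} to each batch, and take a median.

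Condition on $M^\pm$ with $|M^\pm|\geq1/2$. The length of the list is Poisson with mean at least $2Jm$, so the list is too short with probability at most $e^{-Jm/4}\leq\delta$. If it is long enough, Hoeffding's inequality shows that at least half of the batches err by more than $6L$ with probability at most $e^{-J/18}\leq\delta$. Thus
\[
\PP\big\{|M^\pm|\geq\tfrac12,\ |T^\pm-f(\overline{M^\pm})|>6L\big\}\leq2\delta.
\]
By Proposition~\ref{prop:tv}, we can couple $T^+$ and $T^-$ so that they agree except with probability $\delta$. We then draw the two families of Poisson processes from their conditional laws given $T^+$ and $T^-$, respectively. A union bound completes the proof.
\end{proof}

For the next three proofs, fix a convex $f$ and $P\in\mathcal P$. Let $h\leqdef\{f-f(P)\}_+$ and, for a finite measure $\mu$, let
\[
F(\mu)\leqdef\max\Big[0,\ \sup_{g\in\G}\int\{g-f(P)\}\,\rd\mu\Big].
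\]
The function $F$ is a supremum of linear functions, so it is positively homogeneous and subadditive. Also $F(P)=0$, and $F(\mu)=|\mu|\,h(\overline\mu)$ if $|\mu|>0$.

Put $b(j)\leqdef\EE\,h(\hat P_j)$. The sequence $b$ is non-increasing, because $\hat P_{j+1}$ is the average of its leave-one-out versions. Jensen's inequality gives $\EE f(\hat P_j)\geq f(P)$, so $b(j)\leq e_P(j)\leq2b(j)$. With $N_\lambda\sim\mathrm{Poisson}(\lambda)$, define
\[
u(\lambda)\leqdef\lambda^{-1}\EE F(\Pi_\lambda)=\lambda^{-1}\EE\{N_\lambda b(N_\lambda)\}=\EE\,b(N_\lambda+1),\quad\lambda>0.
\]
The function $u$ is bounded, continuous and non-increasing. Since $\PP(N_{n/2}\geq n)\leq1/2$,
\begin{equation}\label{eq:u.lower}
u(n/2)\geq b(n)/2\geq e_P(n)/4.
\end{equation}
The following lemma is the core of the argument.

\begin{lemma}\label{lem:core}
There is a universal $c_0\in(0,1]$ with the following property. Let $\gamma\in(0,1/2]$ and $\nu>0$ satisfy
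\begin{equation}\label{eq:regular}
u(\lambda)\leq(\nu/\lambda)^{1/2-\gamma}\,u(\nu),\quad0<\lambda\leq\nu.
\end{equation}
If $m\log(2m)\leq c_0\gamma^3\nu$, then $L_m(f)\geq\gamma\,u(\nu)/192$.
\end{lemma}

\begin{proof}
Let $L>L_m(f)$, $U\leqdef u(\nu)$, $\delta\leqdef\gamma^3/240^2$ and $\rho\leqdef(52/\gamma)^2$. Take $\ell=\ell(m,\delta)$ from Proposition~\ref{prop:coupling}, and take $\pi^\pm$ from Lemma~\ref{lem:moments}(i). We have $\log^2(1/\delta)\leq C/\gamma$. Hence, for small enough $c_0$, condition \eqref{eq:nu} holds and $\nu\geq\max(m,1/\delta)$. Every positive $x$ in \eqref{eq:M} is at least $1$, so all the parameters $\nu\pi_x^\pm/x$ are at most $\nu$.

\emph{Step 1: the means are separated.} Start from $\Pi_\nu$. Give each point, independently, the weight $x/\nu$ with probability $\pi_x^-/x$, and the weight $0$ with the remaining probability. This is possible because $\pi^-$ is carried by $[1,\infty)$. The resulting measure has the law of $M^-$, and its conditional mean given $\Pi_\nu$ is $\Pi_\nu/\nu$. By Jensen's inequality,
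\begin{equation}\label{eq:minus}
\EE F(M^-)\geq\EE F(\Pi_\nu)/\nu=U.
\end{equation}
On the other hand, subadditivity, the identity $F(P)=0$, \eqref{eq:regular} and \eqref{eq:cost} give
\begin{equation}\label{eq:plus}
\EE F(M^+)\leq\sum_{x>0}\pi_x^+\,u(\nu\pi_x^+/x)\leq U\sum_{x>0}x^{1/2-\gamma}(\pi_x^+)^{1/2+\gamma}\leq(1-\gamma/4)\,U.
\end{equation}

\emph{Step 2: second moments.} Let $S(\lambda)\leqdef\EE\{F(\Pi_\lambda)^2\}$ and $D\leqdef\sup h$. Splitting $\Pi_\lambda$ into two independent halves and using subadditivity, we get
\[
\frac{S(\lambda)}{\lambda}\leq\frac{S(\lambda/2)}{\lambda/2}+\frac\lambda2\,u(\lambda/2)^2.
\]
Also $F(\Pi_\lambda)\leq D|\Pi_\lambda|$, so $\limsup_{\lambda\to0}S(\lambda)/\lambda\leq D^2$. By \eqref{eq:regular}, we have $\lambda u(\lambda)^2\leq\nu U^2(\lambda/\nu)^{2\gamma}$ for $\lambda\leq\nu$. Iterating the displayed inequality therefore gives, for $\lambda\leq\nu$,
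\[
\frac{S(\lambda)}\lambda\leq D^2+\frac{\nu U^2}{4^\gamma-1}\leq\nu V^2,\qquad V\leqdef96L+\frac{U}{\sqrt\gamma}.
\]
Here we used $D\leq96\sqrt m\,L\leq96\sqrt\nu\,L$, from Lemma~\ref{lem:basic}. By Minkowski's inequality and \eqref{eq:cost},
\begin{equation}\label{eq:second}
\big[\EE\{F(M^\pm)^2\}\big]^{1/2}\leq\sum_{x>0}\frac x\nu\,S(\nu\pi_x^\pm/x)^{1/2}\leq V\sum_{x>0}\sqrt{x\pi_x^\pm}\leq2V.
\end{equation}
Finally, $\EE|M^\pm|=1$ and $\Var|M^\pm|=\nu^{-1}\sum_xx\pi_x^\pm\leq4/\nu\leq4\delta$.

\emph{Step 3: conclusion.} By Chebyshev's inequality, $\PP(|M^\pm|<1/2)\leq16\delta$. Under the coupling of Proposition~\ref{prop:coupling}, there is thus an event $E$ with $\PP(E^c)\leq37\delta$ on which both masses are at least $1/2$ and $h(\overline{M^-})\leq h(\overline{M^+})+12L$. If $|\mu|\geq1/2$, then $|F(\mu)-h(\overline\mu)|\leq2F(\mu)\,\big||\mu|-1\big|$. Hence
\[
F(M^-)\leq F(M^+)+12L+\sum_{\pm}2F(M^\pm)\,\big||M^\pm|-1\big|+F(M^-)\mathbf 1_{E^c}.
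\]
Take expectations. By \eqref{eq:second} and the Cauchy--Schwarz inequality, the last two terms contribute at most $(16+2\sqrt{37})\sqrt\delta\,V\leq30\sqrt\delta\,V$, which is at most $12L+\gamma U/8$. With \eqref{eq:minus} and \eqref{eq:plus}, this yields
\[
U\leq(1-\gamma/4)\,U+24L+\gamma U/8.
\]
Therefore $L\geq\gamma U/192$. Let $L$ decrease to $L_m(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
We may assume that $e_P(n)>0$. By \eqref{eq:slow} and the monotonicity of $b$, we have $b(j)\leq2K\{1+(n/j)^a\}b(n)$ for all $j$. Since $\EE\{1/(N_\lambda+1)\}\leq1/\lambda$, Jensen's inequality gives
\[
u(\lambda)\leq4K(n/\lambda)^a\,b(n),\quad0<\lambda\leq n.
\]
Let $\gamma\leqdef(1-2a)/4$, so that $a+\gamma=1/2-\gamma$. Let $\nu$ maximize $\lambda^{a+\gamma}u(\lambda)$ on $(0,n/2]$. Then \eqref{eq:regular} holds, and $u(\nu)\geq e_P(n)/4$ by \eqref{eq:u.lower}. Moreover,
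\[
(n/2)^{a+\gamma}\,b(n)/2\leq\nu^{a+\gamma}u(\nu)\leq4K\nu^\gamma n^a\,b(n),
\]
so $\nu\geq(12K)^{-1/\gamma}n$. Lemma~\ref{lem:core} gives the first claim, with $\kappa(a,K)\leqdef c_0\gamma^3(12K)^{-1/\gamma}$. For the second claim, note that \eqref{eq:slow} then holds for all $n$ with one $K$, and take $n=\lceil m\log(2m)/\kappa(a,K)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\gamma\leqdef1/2-a$, and let $A$ be the maximum of $\{m\log(2m)\}^aL_m(f)$ over all $m$ with $m\log(2m)\leq n$. This range contains $m=1$. Fix $P$ with $e_P(n)>0$, and let $\nu$ maximize $\lambda^au(\lambda)$ on $(0,n/2]$. Then \eqref{eq:regular} holds, and \eqref{eq:u.lower} gives $n^ae_P(n)\leq6\nu^au(\nu)$.

If $c_0\gamma^3\nu<\log2$, then $\nu^a\leq C\gamma^{-3/2}$, and $u(\nu)\leq96L_1(f)\leq CA$ by Lemma~\ref{lem:basic}. Otherwise, let $m$ be the largest integer with $m\log(2m)\leq c_0\gamma^3\nu$. Then $m\log(2m)\leq n$ and
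\[
c_0\gamma^3\nu<(m+1)\log(2m+2)\leq4m\log(2m).
\]
Lemma~\ref{lem:core} gives $u(\nu)\leq192L_m(f)/\gamma$. In both cases, $\nu^au(\nu)\leq C\gamma^{-5/2}A$, which proves \eqref{eq:general}.

For \eqref{eq:half}, take $\gamma=1/\{4\log(en)\}$. Every $m$ in the maximum satisfies $m\leq n$, and $n^\gamma\leq2$. Hence $\{m\log(2m)/n\}^a\leq2\{m\log(en)/n\}^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Part (i) is immediate from \eqref{eq:general}. For part (ii), bound the term with index $j$ in \eqref{eq:general} using $L_j(f)\leq L_m(f)$ if $j\geq m$, and $L_j(f)\leq1$ if $j<m$.

For part (iii), call the two lower limits $a_L$ and $a_B$. The boundedness of $f$, \eqref{eq:easy} and Lemma~\ref{lem:basic} give $0\leq a_B\leq a_L\leq1/2$. If $0<a<a_L$, then part (i) applies for some $A$ and gives $a_B\geq a$.

In the two-sample case, replacing one distribution at a time by its empirical measure gives
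\[
B_n(f)\leq\sup_QB_n\{f(\cdot,Q)\}+\sup_PB_n\{f(P,\cdot)\}.
\]
Each section of $f$ has minimax length at most $L_m(f)$, because a sample from the fixed distribution can be simulated. Thus Theorem~\ref{thm:general} holds with its constant doubled. A non-constant $f$ has a non-constant section, so parts (i)--(iii) follow as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
Let $\e\leqdef C_1\{m\log(2m)/n\}^{1/2}$, where $C_1$ is a large universal constant. Since $B_n(f)\leq1$, we may assume that $\e\leq1/2$. Fix $P$ and $L>L_m(f)$. Let $\delta\leqdef\e$ and $\rho\leqdef64/\e$. Take $\pi^\pm$ from Lemma~\ref{lem:moments}(ii) with $\ell=\ell(m,\delta)$, and put $\nu\leqdef n/\pi_1^-\geq n$. Since $\log^2(1/\e)\leq C/\e$, condition \eqref{eq:nu} holds if $C_1$ is large enough. We can write
\[
M^+=\pi_0^+P+W^+,\qquad M^-=\frac1\nu\sum_{i=1}^N\delta_{X_i}+W^-,\qquad\EE|W^\pm|\leq\e/2,
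\]
where $N\sim\mathrm{Poisson}(n)$ and $X_1,X_2,\dots$ are i.i.d.\ with law $P$. Both $\pi_0^+$ and $n/\nu$ are at least $3/4$. Hence both masses are at least $1/2$ on the event $\{N\geq2n/3\}$, which fails with probability at most $9/n\leq\e$. On this event,
\[
\TV(\overline{M^+},P)\leq2|W^+|,\qquad\TV(\overline{M^-},\hat P_N)\leq2|W^-|,\qquad\TV(\hat P_N,\hat P_n)\leq|N-n|/n.
\]
The three right-hand sides have total expectation at most $2\e+n^{-1/2}\leq3\e$. The range of $f$ has length at most $1$, so Proposition~\ref{prop:coupling} gives $e_P(n)\leq12L+3\e+5\e+\e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In all three parts, let $P$ be uniform on $k$ points, where $k$ is very large compared with $n$. As $k\to\infty$, the first $n$ observations are distinct with probability tending to $1$.

(i) We have $e_P(j)\to j^{-a}$ as $k\to\infty$, which gives the first claim. For the second, \citet{JVHW15} prove that, for $0<a<1/2$ and unrestricted support size, $\sum_ip_i^{1+a}$ can be estimated with worst-case mean squared error $O_a\{(m\log m)^{-2a}\}$. Apply \eqref{eq:easy}.

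(ii) Let $v\leqdef\lceil n^{2/3}\rceil$ and $\varphi(x)\leqdef x-1+e^{-x}$. For a distribution $Q$ with weights $q_1,\dots,q_k$, define
\[
f(Q)\leqdef\inf\Big\{y>0:\sum_i\varphi(vq_i/y)\leq v\Big\}.
\]
This is a Luxemburg norm, hence convex, and $f\leq1$ because $\varphi(x)\leq x$. Since $\varphi(x)$ is comparable to $\min(x,x^2)$, the value of $f$ at a uniform distribution on $j$ points is comparable to $\min(1,\sqrt{v/j})$. For large $k$, the same is true of $e_P(j)$ for $j\leq n$. This proves the claims about $e_P$.

It remains to construct an interval. Let observations from $Q$ arrive at the times of an auxiliary unit-rate Poisson process. Let $Z_s$ count the observations up to time $s$ that repeat an earlier value. Then $Z_s=\sum_i(N_i-1)_+$ with independent $N_i\sim\mathrm{Poisson}(sq_i)$, so $\EE Z_s=\sum_i\varphi(sq_i)$. The Poisson Poincar\'e inequality and the bound $x(1-e^{-x})\leq2\varphi(x)$ give $\Var Z_s\leq2\EE Z_s$.

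Let $s_0\leqdef v/f(Q)$, so that $\EE Z_{s_0}=v$, and let $\eta\in(0,1/2]$. By convexity, $\EE Z_{(1-\eta)s_0}\leq(1-\eta)v$ and $\EE Z_{(1+\eta)s_0}\geq(1+\eta)v$. By Chebyshev's inequality, the time $\tau$ of the $v$th repeat satisfies $|\tau/s_0-1|\leq\eta$, and hence $|v/\tau-f(Q)|\leq2\eta$, except with probability $C/(\eta^2v)$.

Report $v/\tau$ if the $v$th repeat occurs among the first $m$ observations, and report $0$ otherwise. The $m$th arrival time is at least $m/2$ except with probability $4/m$, and then the reported value is within $2v/m$ of $v/\tau$. Taking $\eta=C_\alpha v^{-1/2}$, we get $L_m(f)\leq C_\alpha(v^{-1/2}+v/m)\leq C_\alpha n^{-1/4}$ for large $n$ and $m\geq n^{11/12}$.

(iii) We always have $f(\hat P_n)\geq n^{-1/4}$, while $f(P)\to0$ as $k\to\infty$. This gives the bound on $B_n(f)$. Now let $Q$ be arbitrary, let $\sigma\leqdef\sum_iq_i^2$, and let $\hat\sigma$ be the proportion of tied pairs among $n\geq2$ observations. Then $\EE\hat\sigma=\sigma$. The variance formula for U-statistics and the bound $\sum_iq_i^3\leq\sigma^{3/2}$ give $\Var\hat\sigma\leq C(\sigma^{3/2}/n+\sigma/n^2)$. If $\sigma\geq n^{-2}$, then
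\[
\EE|\hat\sigma^{1/4}-\sigma^{1/4}|\leq\sigma^{-3/4}\,\EE|\hat\sigma-\sigma|\leq Cn^{-1/2}.
\]
If $\sigma<n^{-2}$, the left-hand side is at most $2\sigma^{1/4}\leq2n^{-1/2}$ by Jensen's inequality. Apply \eqref{eq:easy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ipm}]
The upper bound follows from \eqref{eq:easy}. For the lower bound, assume that $\Delta_n>0$, write $\|\cdot\|$ for $\|\cdot\|_\G$, and let $\e_1,\e_2,\dots$ be independent random signs. Define $s(0)\leqdef0$ and
\[
s(j)\leqdef\sup_{y_i,z_i\in\X}\EE\Big\|\sum_{i=1}^j\e_i(\delta_{y_i}-\delta_{z_i})\Big\|,\qquad D\leqdef s(1).
\]
By symmetrization, $\Delta_n\leq s(n)/n$. Let $\gamma\leqdef1/\{4\log(en)\}$, and let $k$ maximize $s(j)/j^{1/2+\gamma}$ over $1\leq j\leq n$. Since $n^\gamma\leq2$,
\begin{equation}\label{eq:k}
s(j)\leq(j/k)^{1/2+\gamma}s(k)\quad\text{for }0\leq j\leq k,\qquad\text{and}\qquad s(k)\geq\tfrac12\sqrt{kn}\,\Delta_n.
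\end{equation}

Suppose first that $\gamma s(k)\leq400\sqrt k\,D$. Choose $y$ and $z$ with $\|\delta_y-\delta_z\|\geq D/2$, and take $Q=\delta_z$. Lemma~\ref{lem:basic} and \eqref{eq:k} give $L_n(f)\geq D/(192\sqrt n)\geq c\gamma\Delta_n$, which suffices. From now on, assume that $\gamma s(k)>400\sqrt k\,D$.

\emph{Step 1: two priors.} Choose $w_i=\delta_{y_i}-\delta_{z_i}$, $1\leq i\leq k$, such that $\EE\|\sum_i\e_iw_i\|\geq(1-\gamma/8)s(k)$. Let $\ell\leqdef\lceil\log_4(10n)\rceil$ and $\rho\leqdef(52/\gamma)^2$, and take $\pi^\pm$ from Lemma~\ref{lem:moments}(i). Under the prior $\PP^\pm$, let $\xi_1,\dots,\xi_k$ be i.i.d.\ with law $\pi^\pm$ and independent of the signs. Set
\[
\beta\leqdef\Big(\frac{k}{128\,n\rho\ell^2}\Big)^{1/2},\qquad\theta_i\leqdef\beta\e_i\sqrt{\xi_i},
\]
\[
Q\leqdef\frac1{2k}\sum_{i=1}^k(\delta_{y_i}+\delta_{z_i}),\qquad P_\theta\leqdef Q+\frac1{2k}\sum_{i=1}^k\theta_iw_i.
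\]
Then $\theta_i^2\leq k/(128n)<1$, so $P_\theta\in\mathcal P$. Also $f(P_\theta)=\beta G/(2k)$, where $G\leqdef\|\sum_i\e_i\sqrt{\xi_i}\,w_i\|$.

\emph{Step 2: the values of $f$ are separated.} Under $\PP^-$, every $\xi_i$ is at least $1$. The contraction principle then gives $\EE^-G\geq(1-\gamma/8)s(k)$. Under $\PP^+$, group the indices by the value $x$ of $\xi_i$, and let $N_x\sim\mathrm{Binomial}(k,\pi_x^+)$ be the size of the group. By \eqref{eq:k}, Jensen's inequality and \eqref{eq:cost},
\[
\EE^+G\leq\sum_x\sqrt x\ \EE\,s(N_x)\leq s(k)\sum_x\sqrt x\,(\pi_x^+)^{1/2+\gamma}\leq(1-\gamma/4)\,s(k).
\]
Deleting the $i$th summand changes $G$ by at most $D\sqrt{\xi_i}$, and $\EE^\pm\xi_i\leq4$. By the Efron--Stein inequality, the variance of $G$ is at most $4kD^2$ under both priors. So $G$ is within $\gamma s(k)/32$ of its mean, except with probability $4\cdot32^2/400^2<1/20$. Outside these exceptional events, the values of $f(P_\theta)$ under the two priors lie in two half-lines separated by
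\[
\Gamma\leqdef\frac{\beta\gamma\,s(k)}{32k}\geq\frac{c\gamma^2\Delta_n}{\ell}\geq\frac{c\,\Delta_n}{\log^3(en)}.
\]

\emph{Step 3: the samples are hard to distinguish.} A sample of size $\mathrm{Poisson}(32n)$ from $P_\theta$ can be generated from $k$ independent pairs of independent Poisson counts with means $\lambda(1+\theta_i)$ and $\lambda(1-\theta_i)$, where $\lambda\leqdef16n/k$. For one pair, let $\Lambda_\vartheta$ be the likelihood ratio of the parameter $\vartheta$ against $0$. The Poisson generating function gives $\EE_0(\Lambda_\vartheta\Lambda_{\vartheta'})=e^{2\lambda\vartheta\vartheta'}$. The moments of $\theta_1$ agree under the two priors up to order $2\ell$, and $2\lambda\theta_1^2\leq1/4$. Hence
\[
\EE_0\big\{(\EE^+\Lambda_{\theta_1}-\EE^-\Lambda_{\theta_1})^2\big\}=\sum_{q>2\ell}\frac{(2\lambda)^q}{q!}\,(\EE^+\theta_1^q-\EE^-\theta_1^q)^2\leq\sum_{q>2\ell}4^{-q}\leq16^{-\ell}.
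\]
The two laws of the sample are therefore within $k\,4^{-\ell}/2\leq1/20$ in total variation. Thus the two error probabilities of any test sum to at least $19/20$.

Suppose that $L_n(f)<\Gamma/12$. The sample has fewer than $n$ entries with probability at most $e^{-4}$. Apply the estimator of Lemma~\ref{lem:basic} to its first $n$ entries, and compare the result with the midpoint of the gap from Step~2. The error probabilities of this test sum to at most $2(1/3+e^{-4}+1/20)<19/20$, a contradiction. Hence $L_n(f)\geq\Gamma/12$.
\end{proof}

\section{Moment matching}\label{sec:moments}

This section constructs the matched pairs. Part (i) of the lemma is used for convex functions, and part (ii) for Lipschitz functions.

\begin{lemma}\label{lem:moments}
Let $\ell\in\N$.
\begin{enumerate}[(i)]
\item Let $\gamma\in(0,1/2]$ and $\rho=(52/\gamma)^2$. There is a $(\rho,\ell)$-matched pair, with $\pi^-$ carried by $[1,\infty)$ and $\pi^+$ carried by $\{0\}\cup[1,\infty)$, such that
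\begin{equation}\label{eq:cost}
\sum_x\sqrt{x\,\pi_x^\pm}\leq2,\qquad\sum_x\sqrt x\,(\pi_x^+)^{1/2+\gamma}\leq1-\frac\gamma4.
\end{equation}
\item For every $\rho\geq16$, there is a $(\rho,\ell)$-matched pair with $\min(\pi_0^+,\pi_1^-)\geq1-31/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s=2$ for part (i) and $s=1$ for part (ii). In both cases $\rho\geq16$. Define
\[
H(x)\leqdef\Big(1-\frac{2x}\rho\Big)\prod_{j=1}^\ell\Big(1-\frac x{\rho j^2}\Big),\qquad\Omega(x)\leqdef x\,H(x)\prod_{i=1}^s(i-x).
\]
The polynomial $\Omega$ has $\ell+s+2$ simple roots, all in $[0,\rho\ell^2]$. For each root $x$, put $\omega_x\leqdef1/\Omega'(x)$. Comparing leading coefficients in Lagrange's interpolation formula gives $\sum_x\omega_xx^q=0$ for $0\leq q\leq\ell+s$. The positive and negative parts of $(\omega_x)$ therefore have the same total mass $Z$, and
\[
\pi_x^\pm\leqdef\max(\pm\omega_x,0)/Z
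\]
is a $(\rho,\ell)$-matched pair.

On $[0,2]$, we have $1-8/\rho\leq H\leq1$. Also $\omega_0>0$ and $\omega_1=-1/H(1)$. Hence $\pi_0^-=0$ and $Z\geq1$.

Call the roots of $H$ \emph{large}. Since $\sum_j1/(2j^2)<5/6$,
\[
|H'(\rho/2)|=\frac2\rho\prod_{j=1}^\ell\Big(1-\frac1{2j^2}\Big)\geq\frac1{3\rho}.
\]
For $1\leq j\leq\ell$,
\[
|H'(\rho j^2)|=\frac{2j^2-1}{\rho j^2}\prod_{\substack{1\leq i\leq\ell\\ i\neq j}}\Big|1-\frac{j^2}{i^2}\Big|=\frac{2j^2-1}{\rho j^2}\cdot\frac{(\ell-j)!\,(\ell+j)!}{2\,(\ell!)^2}\geq\frac1{2\rho}.
\]
A large root is at least $8$, so it satisfies $x\prod_{i=1}^s|i-x|\geq x^{s+1}/2$. Therefore
\begin{equation}\label{eq:large}
\pi_x^\pm\leq|\omega_x|\leq6\rho\,x^{-s-1}\quad\text{for every large root }x.
\end{equation}

For $s=1$, the bound \eqref{eq:large} shows that the large roots carry mass at most $6\rho^{-1}(4+\sum_jj^{-4})\leq31/\rho$ under either distribution. The remaining mass of $\pi^+$ is at $0$, and that of $\pi^-$ is at $1$. This proves part (ii).

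For $s=2$, the bound \eqref{eq:large} gives
\[
\sum_{x\text{ large}}\sqrt{x\,\pi_x^\pm}\leq\sqrt{6/\rho}\,\Big(2+\sum_jj^{-2}\Big)\leq\frac9{\sqrt\rho}.
\]
The only other positive point is $1$ for $\pi^-$ and $2$ for $\pi^+$. The first sum in \eqref{eq:cost} is thus at most $\sqrt2+9/\sqrt\rho\leq2$. Moreover, $\pi_2^+\leq\omega_2=1/\{2H(2)\}\leq(1+16/\rho)/2$. Since $2^{-\gamma}\leq1-\gamma/2$, the second sum in \eqref{eq:cost} is at most
\[
2^{-\gamma}\Big(1+\frac{16}\rho\Big)+\frac9{\sqrt\rho}\leq1-\frac\gamma2+\frac{13}{\sqrt\rho}=1-\frac\gamma4.\qedhere
\]
\end{proof}

\end{document}
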